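# Treedepth Governs Query-Driven Discovery of Anomalous Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who knows the shape of an anomaly can state it as a query graph and ask for the copy that maximizes a scan statistic. For linear scores, the cost of this search is governed by the treewidth of the query. We show that for the standard likelihood-ratio scores it is governed by treedepth. Let the query be any connected graph of treedepth $t$ and treewidth $w$, with typed vertices. In an $n$-vertex network, the most likely copy can change $n^{\Omega(t/\log^5(w+1))}$ times as the relative risk varies. Under the Exponential Time Hypothesis (ETH), maximizing the expectation-based Poisson or Kulldorff statistic requires time $n^{\Omega(t/\log^6t)}$. Both exponents are optimal up to the logarithmic factors. The main step is a structure theorem that certifies treedepth with a loss only polylogarithmic in treewidth.

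## 1 Introduction

Outbreaks and network attacks often have a recognizable shape. Wu *et al.* [2017] proposed to encode that shape as a query graph $\mathbb Q$ and to solve

$$\max_S F(S)\qquad s.t.\ S\in\mathcal M(\mathbb Q),\tag{1}$$

where $\mathcal M(\mathbb Q)$ is the family of copies of $\mathbb Q$ in an attributed network and $F$ is a nonlinear score. Their algorithm, Graph-TPP, reduces the task to a few *projections*, each of which maximizes a linear score over $\mathcal M(\mathbb Q)$. This leaves a basic question. For a given query, how hard is Problem (1), and how much of that difficulty does projection capture? We determine the exponent, up to logarithmic factors, for every connected typed query.

**Related work.** Three lines of work are closest to ours.

1) **Scan statistics and subgraph search.** Without a shape constraint, $n$ candidate sets suffice to maximize the usual scan statistics [Neill, 2012]. Zhang *et al.* [2021] use this property in query-driven search. With typed vertices, linear scores can be maximized in time $n^{w+O(1)}$, and ETH gives a lower bound of $n^{\Omega(w/\log w)}$ for every query [Marx, 2010].

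2) **Parametric optimization.** Parametric shortest paths have $n^{\Theta(\log n)}$ breakpoints [Gusfield, 1980; Carstensen, 1983; Mulmuley and Shah, 2001]. Enumerating them solves nonlinear path problems [Nikolova *et al.*, 2006]. Monotone formula size bounds the number of breakpoints [Hrubeš and Yehudayoff, 2021], and that size is $\Theta(n^t)$ for homomorphism polynomials [Komarath *et al.*, 2020]. Our upper bound is this known one. The formula lower bound does not imply a lower bound on breakpoints or on running time.

3) **Obstructions for treedepth.** Every graph contains a subcubic tree of treedepth $\Omega(t/w)$ [Czerwiński *et al.*, 2021]. An argument that uses either this tree or large treewidth cannot in general give an exponent above $\sqrt t$. The formula lower bounds of Kush and Rossman [2020] take such a route and reach roughly $t^{1/3}$.

Our contributions are the following.

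- **A near-linear obstruction for treedepth.** Every connected graph carries, with small congestion, a recursive tree of switching networks whose width times height is $\Omega(t/\log^3(w+1))$.
- **An unconditional bound on candidate sets.** For every query, the worst-case number of maximum-likelihood copies lies between $n^{\Omega(t/\log^5(w+1))}$ and $O(n^t)$.
- **A nearly optimal time bound.** Under ETH, no query allows the exponent $t$ to be improved by more than a polylogarithmic factor.

## 2 Problem Formulation

**Query Graph.** The query $\mathbb Q$ is a fixed connected graph with $s\ge2$ vertices and treewidth $w$. Put $L=\log_2(w+1)$. An *elimination tree* is a rooted tree on $V_{\mathbb Q}$ in which every edge of $\mathbb Q$ joins an ancestor to a descendant. The treedepth $t$ is the least height of such a tree, counted in vertices. It satisfies $t\ge w+1$. Hidden constants are absolute unless a subscript shows a dependence.

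**Attributed Graph.** The network $\mathbb G$ has $n$ vertices. Each vertex $v$ has a type in $V_{\mathbb Q}$, an observed count $c_v$ and an expected count $d_v$. Counts are positive integers written in binary.

**Match Model.** A *match* is a set $\{x_q:q\in V_{\mathbb Q}\}$ such that $x_q$ has type $q$, and $x_qx_{q'}$ is an edge whenever $qq'$ is. The family of matches is $\mathcal M(\mathbb Q)$. Wu *et al.* [2017] use the untyped model, which admits every subgraph isomorphic to $\mathbb Q$. Corollary 2 transfers our results to that model for trees and cores.

**Scores.** For a match $S$, write $C=\sum_{v\in S}c_v$ and $D=\sum_{v\in S}d_v$. Let $C^*$ and $D^*$ be the totals over $\mathbb G$. The Poisson log-likelihood ratio at relative risk $r>1$ is $\ell_r=C\ln r-(r-1)D$. The expectation-based Poisson and Kulldorff statistics are

$$F_{EBP}=C\ln\frac CD+D-C,\qquad F_{KULL}=C\ln\frac CD+(C^*-C)\ln\frac{C^*-C}{D^*-D}.$$

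To *solve* Problem (1) is to return a match whose score is within $1$ of the maximum, or to report that there is no match.

## 3 Preliminary: Convex Hull Recursion

All three scores are convex in $(C,D)$. It is therefore enough to list the vertices of the convex hull of the points $(C,D)$, with a match for each.

Fix an elimination tree of height $t$. Given a query vertex $q$ and images of its ancestors, form

$$\operatorname{conv}\bigcup_x\Big((c_x,d_x)+\sum_{q'\text{ child of }q}P_{q',x}\Big).$$

Here $x$ ranges over the admissible images of $q$, the polygons $P_{q',x}$ are computed recursively, and the sum is a Minkowski sum. In the plane, a Minkowski sum or the hull of a union has at most as many vertices as its operands have together. The final polygon thus has at most $sn^t$ vertices, and Problem (1) is solved in time $n^t$ times a polynomial in the input length.

## 4 Methodology

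### 4.1 Arithmetic Schemes

We will make matches encode numbers with $h$ digits of $k$ words each, and make the counts encode each number and its square. The following trees organize this computation.

**Definition 1 (Scheme).** A *scheme of width $k$* is a tree whose edges have widths in $\{1,\dots,k\}$. Some nodes are *outer*, and some are *cells*, each with a *level*. A scheme of height $1$ is a single outer cell of level $1$. A scheme of height $j+1$ has one of two forms.

- **Fan.** A new node is joined to one outer node in each of several disjoint schemes of height $j$. The new edges form two groups, each of total width $k$. The new node is a cell of level $j+1$ and is the only outer node.
- **Bridge.** Two disjoint schemes $T_1,T_2$ of height $j$ and six new nodes are connected into a tree by edges of width $k$. Each new edge joins a new node to another new node or to an outer node of $T_1$ or $T_2$. The outer nodes are the new nodes. One new node on the path from $T_1$ to $T_2$ is a cell of level $j+1$.

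A *switch* is a Beneš network [Beneš, 1965] with each input identified with the corresponding output. These vertices are its *terminals*. We use $\Theta(k\log 2k)$ terminals, with a sufficiently large constant. A switch has $O(k\log^22k)$ vertices and maximum degree four, and it routes any matching of its terminals with constant congestion.

The *network* of a scheme has one switch for each node. A tree edge of width $a$ becomes $a$ edges between terminals of the two switches, and no terminal is used twice.

An *embedding* maps vertices to vertices, not necessarily injectively, and edges to paths between the images of their ends. Its *congestion* is the largest number of these paths containing one vertex.

**Discussion:** A bridge adds a digit to a value that is already in transit, so successive levels share the same wires. This idea comes from the path construction of Mulmuley and Shah [2001]. Trees of well-linked pieces appear in [Chekuri and Chuzhoy, 2016]. The difficulty here is to keep the congestion independent of the height.

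### 4.2 Theoretical Analysis

**Theorem 1 (Structure).** *For every connected graph $\mathbb Q$ there is a scheme of width $k=O(w)$ and height $h$, with $kh=\Omega(t/L^3)$, whose network embeds in $\mathbb Q$ with congestion $O(L^2)$. (Proof: see Appendix A)*

**Theorem 2 (Number of Optimal Matches).** *For every $\mathbb Q$ and all sufficiently large $n$, there is an $n$-vertex attributed graph in which $n^{\Omega(t/L^5)}$ different matches are each the unique maximizer of $\ell_r$ for some $r\in[3/2,3]$. (Proof: see Appendix B)*

By Section 3, there are never more than $sn^t$ such matches. Comparing the two bounds gives a treedepth counterpart of the treewidth sparsifiers of Chekuri and Chuzhoy [2015].

**Corollary 1.** *The graph $\mathbb Q$ has a subgraph of maximum degree $O(L^2)$ and treedepth $\Omega(t/L^5)$. (Proof: see Appendix D)*

### 4.3 Application to Graph Scan Statistics

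**Theorem 3 (Time Cost).** *Assume ETH, and let $F$ be $F_{EBP}$ or $F_{KULL}$. There is an absolute $\alpha>0$ such that, for every fixed $\mathbb Q$, no algorithm solves Problem (1) in time*

$$O\big(n^{\alpha t/(L^5\log_2 t)}\big).$$

*The exponent can also be replaced by $\alpha_wt$, where $\alpha_w>0$ depends only on $w$. Both statements hold with counts at most $n^{O_{\mathbb Q}(1)}$. (Proof: see Appendix C)*

A graph is a *core* if all its endomorphisms are automorphisms.

**Corollary 2.** *Theorems 2 and 3 hold in the untyped model when $\mathbb Q$ is a core, or a tree with $t\ge3$. (Proof: see Appendix D)*

For tree queries, exact projection takes time $2^{O(s)}n^{O(1)}$ by color-coding [Alon *et al.*, 1995]. Under ETH, $n^{o(t)}$ exact projections with polynomial overhead therefore cannot solve Problem (1). This does not contradict the convergence theorem for Graph-TPP, which assumes a restricted convexity condition and leaves a residual error.

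## 5 Conclusions

Treewidth governs projection, while treedepth governs the nonlinear search, each up to logarithmic factors in the exponent. We have not removed those factors, and we have not treated all untyped queries. The results concern nearly exact optimization with large counts. They do not exclude multiplicative approximation through linear scores, as in [Agarwal *et al.*, 2006].

## A Proof of Theorem 1

Let $K_0$ be a sufficiently large absolute constant that is a power of two. Form $H$ from $\mathbb Q$ by replacing each vertex with a clique of size $10K_0$, called a *fiber*, and each edge with a complete bipartite graph. A *scale* is a number $K=2^iK_0$ with $i\ge0$.

### A.1 Havens and Free Sets

A *haven* $\beta$ of order $\theta$ [Seymour and Thomas, 1993] has a connected *ground* $\beta(\emptyset)\subseteq V_H$. To each $X\subseteq V_H$ with $|X|<\theta$ it assigns a component $\beta(X)$ of $H[\beta(\emptyset)\setminus X]$, so that $X\subseteq X'$ implies $\beta(X')\subseteq\beta(X)$. Its existence forces

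$$\theta\le \operatorname{tw}(H)+1\le10K_0(w+1).\tag{2}$$

*Trimming* by $Y$ gives the haven $\beta^Y(X)=\beta(Y\cup X)$, of order $\theta-|Y|$.

Suppose that the ground of a haven $\gamma$ lies in that of $\beta$. Then $\gamma(X)$ is either contained in $\beta(X)$ or disjoint from it. In the second case, $X$ *detaches* $\gamma$ from $\beta$, and so do its supersets.

A subset $Z$ of the ground is *free* if $\beta(X)$ meets $Z$ whenever $|X|<|Z|$. A vertex $v\notin Z$ of the ground is *open for $Z$* if $Z\cup\{v\}$ is free. Parts (a) and (b) below are haven versions of standard facts about tangles [Robertson and Seymour, 1991].

**Lemma 1.** *Let $\beta$ have order at least $9K$, and let $Z$ be free with $|Z|\le2K$.*

*(a) Subsets of $Z$ are free. At most $|X|$ vertices of $Z$ lie outside $\beta(X)$.*

*(b) There is a set $Y$ with $|Y|\le|Z|$ such that every vertex of $\beta(Y)$ is open for $Z$. In particular, $Z$ extends to a free set of size $2K$.*

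*(c) Every graph of maximum degree five on $Z$ embeds in the ground, with its vertices fixed, with congestion at most $\lambda=O(\log^2K)$.*

*Proof.* (a) If $Z_0\subseteq Z$ misses $\beta(X)$, then $Z$ misses $\beta(X\cup(Z\setminus Z_0))$. Hence $|X|\ge|Z_0|$.

(b) Among the sets $Y$ with $|Y|\le|Z|$ and $\beta(Y)\cap Z=\emptyset$, choose one with $E=\beta(Y)$ minimal. The choice $Y=Z$ shows that such sets exist. Suppose that $v\in E$ is not open. Then some $Y'$ with $|Y'|\le|Z|$ has $E'=\beta(Y')$ disjoint from $Z\cup\{v\}$.

Let $\partial$ denote the external neighborhood within the ground. If $W$ is $E\cap E'$ or $E\cup E'$, then $\partial W\subseteq Y\cup Y'$ and $\beta(Y\cup Y')\subseteq W$. Hence $\beta(\partial W)\subseteq W$. Since $Z$ is free, this gives $|\partial(E\cup E')|\ge|Z|$. Submodularity of $|\partial(\cdot)|$ then gives $|\partial(E\cap E')|\le|Z|$. As $v\notin E'$, this contradicts the minimality of $E$.

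(c) Extend $Z$ to size $2K$. By (a) and Menger's theorem, the halves of any bisection of $Z$ are joined by $K$ disjoint paths, which define a perfect matching. Khandekar *et al.* [2007] show that $O(\log K)$ adaptively chosen bisections force the union of such matchings to have edge expansion $\Omega(1)$. In this expander, bounded-degree demands can be routed with edge congestion $O(\log K)$ [Leighton and Rao, 1999; Raghavan and Thompson, 1987]. Replace each expander edge by its path. □

A *route* is a sequence of distinct vertices, not necessarily a path. The next lemma clears routes from the open part of a haven.

**Lemma 2.** *Let $\gamma$ have order at least $9K$. Take a family of routes, at most $K/2$ of which meet its ground. Some are designated as* bound *for $\gamma$, and their last vertices are distinct and form a free set. There is a free set $Z'$ with $|Z'|\le K$ for which the routes can be shortened as follows.*

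- *Each bound route is truncated at a vertex of $Z'$.*
- *Each other route is unchanged, or loses the part strictly between two vertices of $Z'$. These two vertices form a* gap.
- *All truncation points and gap ends are distinct, and no remaining vertex of any route is open for $Z'$.*

*Proof.* Consider each bound route in its own direction, and each other route in both directions. Choose a *head* on every bound route and on some of the other directed routes, so that the heads are distinct and form a free set $Z'$. The last vertices of the bound routes are one such choice.

A vertex of a directed route is *exposed* if it precedes the head, or if that route has no head. Minimize the total number of exposed occurrences. If an exposed vertex were open, we could make it the head of its route by Lemma 1(a), reducing this number. So no exposed vertex is open.

Truncate each bound route at its head. If the forward head of another route precedes its backward head, remove the part between them. In all other cases, every vertex of the route is exposed in some direction, and we leave the route unchanged. □

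### A.2 Finding a Tall Nest

**Definition 2 (Nest).** A *$K$-nest of height $1$* is a haven of order $10K$. A haven $\beta$ of order $10K$ is a *$K$-nest of height $j+1$* if there are $K$-nests $\gamma_i$ of height $j$ and sets $Y_i$ with $|Y_i|\le K/4$ such that:

1. the grounds $\gamma_i(Y_i)$ of the *children* $\gamma_i^{Y_i}$ are disjoint subsets of $\beta(\emptyset)$;
2. every set of at most $3K$ vertices leaves at least $17$ children undetached from $\beta$.

Induction gives $|\beta(Y)|\ge2^{j-1}$ for a nest of height $j$ and $|Y|\le K$, so heights are bounded.

**Lemma 3.** *For some scale $K\le K_0(w+1)$, the graph $H$ has a $K$-nest of height $h$ with $Kh=\Omega(t/L)$.*

The proof extends to many scales an idea of Czerwiński *et al.* [2021]: obstructions of maximum height cannot be packed.

*Proof.* Say that $W\subseteq V_H$ contains a nest if it contains its ground. Let $\rho_K(W)$ be the largest height of a $K$-nest in $W$, or zero if there is none. Put $\Phi(W)=\sum_KK\rho_K(W)$, which is monotone in $W$.

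Let $f(W)$ be the treedepth of the subgraph of $\mathbb Q$ induced by the vertices whose whole fiber lies in $W$. Then $f(W\setminus X)\ge f(W)-|X|$, and $f$ of a nonempty set is the maximum over its components. We prove $t\le c\,\Phi(V_H)$ with $c=1120$. By (2), at most $L+1$ scales contribute, so the lemma follows.

Suppose otherwise. Let $U$ be a minimal union of fibers with $f(U)>c\,\Phi(U)$. It is connected. Call a $K$-nest in $U$ *top* if its height is $\rho_K(U)$. When $\rho_K(U)\ge1$,

$$\text{every }W\subseteq U\text{ with }f(W)\ge f(U)-cK\text{ contains a top }K\text{-nest}.\tag{3}$$

Indeed, if $W$ contains none, then $W\ne U$, and minimality gives $f(W)\le c\,\Phi(W)\le c\,\Phi(U)-cK$.

For every scale $K$ we will construct a haven $\tau$ of order $10K$ in $U$ such that

$$f(\tau(X))\ge f(U)-cK/2\quad\text{whenever }|X|\le3K.\tag{4}$$

This contradicts (2). For $K=K_0$, take $\tau(X)=U\setminus X$, which is connected because no whole fiber is deleted.

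Suppose that $\tau$ is given at scale $K$, so that $\rho_K(U)\ge1$. Choose top $K$-nests $\gamma_i$ in $\tau(\emptyset)$ and sets $Y_i$ of size at most $K/4$, with the sets $\gamma_i(Y_i)$ disjoint, so as to maximize

$$\sum_i\big(1-4|Y_i|/K\big).$$

The haven $\tau$ is not a nest of height $\rho_K(U)+1$. Hence some $X$ with $|X|\le3K$ detaches all but at most $16$ of the $\gamma_i^{Y_i}$. Discard the undetached ones. Add $X\cap\gamma_i(Y_i)$ to each remaining $Y_i$, and discard any term that becomes negative. The sum falls by at most $16+12=28$, and all remaining grounds avoid $\tau(X)$. By maximality, $\tau(X)$ contains at most $28$ top nests with disjoint grounds.

Start with $W=\tau(X)$. As long as some $X'$ with $|X'|<20K$ leaves top nests in two components of $W\setminus X'$, replace $W$ by a component with largest $f$. Each step lowers the maximum number of disjoint top nests, so there are at most $27$ steps. At the end, for every $|X'|<20K$,

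$$f(W\setminus X')\ge f(U)-cK/2-28\cdot20K=f(U)-cK.$$

By (3), $W\setminus X'$ is nonempty, and a component with largest $f$ contains a top nest. No other component does. Define $\tau'(X')$ to be this component. Uniqueness makes $\tau'$ a haven of order $20K$, and it satisfies (4) at scale $2K$. □

### A.3 Embedding a Scheme in a Nest

Fix $K$, take $\lambda$ from Lemma 1, and put

$$k=\lfloor K/(c_1\log^2K)\rfloor,\qquad\kappa=128k,\qquad J=2\kappa(\lambda+1),\qquad\Lambda=2\lambda+9.$$

Choose the absolute constant $c_1$ so that a switch has at most $K$ vertices and $J+7\kappa+16k\le K/2$. Then choose $K_0$ so that $k\ge1$ at every scale.

**Lemma 4.** *Let $\beta$ be a $K$-nest of height $j$, let $|Y|\le K$, and let $Z$ be free for $\beta^Y$ with $|Z|\le K$. Within $Z$, fix at most $J$ pairs and at most two* ports *(sets of at most $8k$ vertices), all disjoint. Then $\beta(Y)$ contains:*

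1. *an embedding of the network of a scheme of width $k$ and height $j$;*
2. *a path joining each pair;*
3. *for each port $P$, $\lceil|P|/8\rceil$ paths from distinct vertices of $P$ to otherwise unused terminals of one outer node.*

*Every vertex lies on at most $2\Lambda$ of all these paths. A vertex that is not open for $Z$ lies on at most $\Lambda$.*

*Proof.* Write $\beta'=\beta^Y$. For $j=1$, extend $Z$ to a free set of size $2K$, place a switch on the new vertices, and apply Lemma 1(c).

Let $j>1$. Take $Y_Z$ from Lemma 1(b), applied to $\beta'$ and $Z$, and put $X_0=Y\cup Y_Z$. Call a child *usable* if $X_0$ does not detach it and its ground contains at most $K/4$ vertices of $X_0$. Trim each usable child by these vertices, obtaining $\gamma_i'$. Its total trimming has size at most $K/2$. Its ground lies in $\beta(X_0)$, so it consists of vertices open for $Z$.

At most seven children contain more than $K/4$ vertices of $X_0$. Applying Definition 2 to $X_0\cup X$ therefore shows that

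$$\text{every }X\text{ with }|X|\le K\text{ leaves at least ten }\gamma_i'\text{ undetached from }\beta'.\tag{5}$$

Call a usable child *loose* if some set $X_i$ with $|X_i|<\kappa$ detaches it from $\beta'$. Otherwise call it *tight*. All paths below lie in $\beta(Y)$.

**Case 1: there are at least eight tight children.** Number eight of them $1,\dots,8$. In child $1$, choose a free set of size $7\kappa+16k$. Using disjoint parts of this set, construct:

- for each $i=2,\dots,8$, a family of $\kappa$ disjoint paths to a free set in child $i$;
- for each port $P$, a family of $|P|$ disjoint paths to $P$.

Each family exists by Menger's theorem. A smaller separator $X$ detaches no tight child, so $\beta'(X)$ would meet both end sets. Also route the pairs by Lemma 1(c).

Apply Lemma 2 to the eight children in turn, obtaining sets $Z_1,\dots,Z_8$. A path constructed to end in a child is directed toward it and treated as bound for it. Since the grounds are disjoint, a later application either keeps an earlier gap or removes both of its ends. The gaps divide the routes into paths, which we call *segments*.

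Each segment of a route between children joins two different sets $Z_i$. Every bipartition of the eight children is crossed by at least $\kappa$ such segments, so some pair across it is joined by at least $\kappa/16=8k$. Hence there is a spanning tree on the children with $8k$ segments for each edge.

Keep only the first segment of each route from a port $P$. At least $\lceil|P|/8\rceil$ of these end in one child, which we say *receives* $P$.

The spanning tree has at least five nodes of degree at most two. At least three of them receive no port, and two of those three are nonadjacent. Call these two children *active*. Apply induction to each active child $i$, with free set $Z_i$. Its pairs are its gaps in the original pair routes. Its ports are the ends of the $8k$ segments for each incident tree edge. Induction selects $k$ segments for each such edge. Select any $k$ for each other edge.

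In each of the six other children, extend $Z_i$ to a free set of size $2K$ and place a switch on the new vertices. Use Lemma 1(c) to route the switch, to fill the gaps in pair routes, and to connect the selected segments and received ports to terminals. The result is a bridge. The paths not supplied by induction have congestion at most $9+\lambda+\lambda=\Lambda$.

**Case 2: there are at most seven tight children.** Trim each loose child by its set $X_i$, obtaining $\gamma_i''$. The total trimming has size at most $K$, and the new ground avoids $\beta'(X_i)$. Choose a set $I_i$ of size $8k$ that is free for $\gamma_i''$. Extend $Z$ to a $\beta'$-free set $W$ of size $2K$, and place a switch in $W\setminus Z$. Let $I$ consist of $24k$ of its terminals.

There are $24k$ disjoint paths from $I$ to $\bigcup_iI_i$. Indeed, let $|X|<24k$. By (5), at least three loose children are undetached, and one of them has fewer than $8k$ vertices of $X$ in its new ground. For this child, $\gamma_i''(X)$ meets $I_i$ and lies in $\beta'(X)$, which meets $I$. So $X$ is not a separator.

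Use Lemma 1(c) to route the switch, the pairs, and the required connections from ports to terminals outside $I$. All paths so far have congestion at most $\lambda+1$, and each has an end in $W$. A path meeting the ground of $\gamma_i''$ must meet $X_i$ or $W\setminus\beta'(X_i)$. By Lemma 1(a), there are at most $2\kappa(\lambda+1)=J$ such paths.

Let $a_i\le8k$ be the number of paths from $I$ that end in $I_i$. Apply Lemma 2 in turn to the children with $a_i>0$, treating these $a_i$ paths as bound. Call these children *active*. Then apply induction to each, with its gaps as pairs and its $a_i$ truncation points as one port.

This fills all gaps and joins our switch to schemes of height $j-1$ by edges of widths $\lceil a_i/8\rceil$. The widths are at most $k$ and sum to at least $3k$, so there are two disjoint groups of total width at least $k$ each. Discard surplus connections and schemes, keeping the paths that fill gaps. The result is a fan.

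**Congestion.** In both cases, the paths not supplied by induction have congestion at most $\Lambda$. By Lemma 2, they avoid the open vertices of each active child. An open vertex of such a child thus has load at most $0+2\Lambda$, and any other vertex of its ground has load at most $\Lambda+\Lambda$. Outside the active grounds the load is at most $\Lambda$. This region includes every vertex that is not open for $Z$. □

Apply Lemma 4, with $Y=Z=\emptyset$, to the nest from Lemma 3. Since $\log K=O(L)$, we have $kh=\Omega(t/L^3)$ and $\Lambda=O(L^2)$. Projecting from $H$ to $\mathbb Q$ multiplies the congestion by at most $10K_0$. This proves Theorem 1. □

## B Proof of Theorem 2

Fix the scheme from Theorem 1, and let $m$ be its number of cells. Let $b$ be a large integer. For $x\in\mathbb Z^k$, write $[x]=\sum_{p=0}^{k-1}x_pb^p$.

**Linear constraints.** Each node $u$ holds a vector $z_u\in\mathbb Z^k$. Each cell also holds a *digit* $y_u\in\{0,\dots,b-1\}^k$.

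At a fan with cell $u$, the widths of the first group of edges divide $z_u$ into intervals, and those of the second group divide $y_u$. If $v$ is the other end of such an edge, we require $z_v$ to be the corresponding interval followed by zeros.

At a bridge, we require equal vectors at the ends of each new edge, with one exception. On the edge $uv$ that leaves the cell $u$ toward $T_2$, we require $z_v=z_u+y_u$.

**Lemma 5.**

*(a) For any outer node $o$, every choice of $z_o$ and of the digits extends to a unique solution. If $z_o=0$, all entries have absolute value at most $mb$.*

*(b) The vectors at two outer nodes differ by a fixed integer combination of digits.*

*(c) Let $1\le i\le h$. Let $x$ be the vector at an outer node, or a digit of level greater than $i$. There are integers $g_u,g'_u$ of size $b^{O_{\mathbb Q}(1)}$ such that every solution satisfies*

$$[x]=\sum_{\operatorname{level}(u)=i}g_u[z_u]+\sum_{\operatorname{level}(u)\le i}g'_u[y_u].\tag{6}$$

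*Likewise, each coordinate of $x$ is a fixed integer combination of coordinates of the same vectors.*

*Proof.* Use induction on the height. For (a), propagate values away from $o$. Every subscheme is entered at an outer node, and each cell on the way increases the largest absolute entry by at most $b$.

Part (b) concerns only bridges. Follow the path between the two nodes, using induction where it crosses $T_1$ or $T_2$.

For $i=h$, part (c) follows from (b), because the top cell is outer. For $i<h$, it suffices to express the outer vectors and the top digit through outer vectors of the subschemes. In a fan, they are concatenations of intervals held there. In a bridge, removing the exceptional edge separates $T_1$ from $T_2$. Each new node then has the same vector as an outer node of the subscheme on its side, and $y_u=z_v-z_u$. □

**The network $\mathbb G$.** Set $z_o=0$ at one outer node, and restrict all entries to $[-mb,mb]$. Let every cell compute the convolutions $z_u*y_u$ and $y_u*y_u$ by the fast Fourier transform. Work modulo a prime between $4kmb^2$ and $8kmb^2$ that has the required roots of unity. Such a prime exists for large $b$ by the prime number theorem for arithmetic progressions, and the residues determine the integer convolutions.

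Represent each gate by a variable holding its inputs and output. We obtain a system of binary constraints with bounded degree, domains of size $b^{O(1)}$, and $O(k\log2k)$ variables at each node. An edge of width $a$ carries $a$ constraints. Place the variables on distinct terminals and route the constraints through the switches. By Theorem 1, the constraint graph embeds in $\mathbb Q$ with congestion $O(L^2)$.

For $q\in V_{\mathbb Q}$, consider the constraints whose paths contain $q$. The vertices of type $q$ are the satisfying assignments to the variables of these constraints. Join two vertices of adjacent types when they agree on their shared variables. The types that carry any one variable form a connected set. Hence matches correspond bijectively to solutions, and $\mathbb G$ has $b^{O(L^2)}$ vertices.

Call a function of a match *additive* if it is a sum of vertex weights. Every function of a single variable is additive. In particular, so are $[y_u]$, $[y_u]^2$ and $[z_u][y_u]$.

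**Products of digits.** Let $\bar y_i$ be the average of $[y_u]$ over the cells of level $i$. A solution is *$i$-synchronized* if, for each $l\le i$, all digits of level $l$ agree. It is *synchronized* if it is $h$-synchronized.

Let $\Pi_{ii}$ be the average of $[y_u]^2$ over level $i$. The difference $\Pi_{ii}-\bar y_i^2$ is a variance. It is zero if the digits of level $i$ agree, and at least $1/m^2$ otherwise.

For $i<j$, average (6) over the digits of level $j$. With the resulting coefficients, define by induction on $j$

$$\Pi_{ij}=\sum_{\operatorname{level}(u)=i}g_u[z_u][y_u]+\sum_{\operatorname{level}(u)\le i}g'_u\,\Pi_{\operatorname{level}(u),i}.$$

These functions are additive. By (6) and induction,

$$\Pi_{ij}=\bar y_i\bar y_j\quad\text{on every }i\text{-synchronized solution}.\tag{7}$$

Let $\psi(\bar y_1,\dots,\bar y_h)$ be a sum of squares of integer linear forms, with coefficients of size $b^{O_{\mathbb Q}(1)}$. For Theorem 2 we only need $\psi=0$. Obtain an additive function $\Psi$ by replacing each monomial $\bar y_i\bar y_j$ of $\psi$ with $\Pi_{ij}$.

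Choose an integer $U=b^{O_{\mathbb Q}(1)}$ that bounds $b^k$, $|\Psi|$ and every $|\Pi_{ij}-\bar y_i\bar y_j|$. Put $\varepsilon=1/(m^2(h^2+2)U)$ and $\eta=\varepsilon^{2h+1}$, and define the additive functions

$$B=\sum_i\varepsilon^i\bar y_i,\qquad A=\sum_i\varepsilon^{2i}\Pi_{ii}+2\sum_{i<j}\varepsilon^{i+j}\Pi_{ij}+\eta\Psi.$$

**Lemma 6.** *A synchronized solution with $\psi=0$ has $A=B^2$. Every other solution has $A-B^2\ge\eta$.*

*Proof.* On synchronized solutions, $A-B^2=\eta\psi$, and $\psi$ is a nonnegative integer. Otherwise, let $i$ be the first level whose digits disagree. In $A-B^2$, all diagonal terms are nonnegative. By (7), the off-diagonal terms whose smaller index is below $i$ vanish. Therefore

$$A-B^2\ge\varepsilon^{2i}/m^2-(h^2+1)U\varepsilon^{2i+1}=U\varepsilon^{2i+1}\ge\eta.\qquad\square$$

**The counts.** Let $A_v$ and $B_v$ be the vertex weights of $A$ and $B$. Choose $U'=b^{O_{\mathbb Q}(1)}$, at least $1$, that bounds every $s|A_v|$ and $s|B_v|$. Put $\xi=(\ln2-\frac12)^2$. Choose $\delta$ small and then $N$ large, so that $\delta^3U'^3+s/N$ is a sufficiently small fraction of $\delta^2\eta$. Both $1/\delta$ and $N$ can be taken to be $b^{O_{\mathbb Q}(1)}$. Let $c_v$ and $d_v$ be integers within $1$ of

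$$N\Big(\frac2s+\delta B_v\Big)\qquad\text{and}\qquad N\Big(\frac1s+\delta B_v\ln2+\xi\delta^2A_v\Big),\tag{8}$$

respectively. They are positive for small $\delta$. For $r\in[3/2,3]$,

$$\frac{\ell_r}N=\text{const}-(r-1)\xi\delta^2\big((A-B^2)+(B-x_r)^2\big)+O(s/N),$$

where the constant does not depend on the match and

$$x_r=\frac1{2\xi\delta}\Big(\frac{\ln r}{r-1}-\ln2\Big).$$

As $r$ ranges over $[3/2,3]$, the value $x_r$ covers $[-U',U']$.

Take $\psi=0$. There are $b^{kh}$ synchronized solutions, and their values of $B$ are distinct multiples of $\varepsilon^h$. When $x_r$ equals one of these values, $(A-B^2)+(B-x_r)^2$ is zero for that solution and at least $\eta$ for all others. So each synchronized solution is the unique maximizer of some $\ell_r$.

Given $n$, choose $b=n^{\Theta(1/L^2)}$ so that $\mathbb G$ has at most $n$ vertices, and pad it with isolated vertices. Then $b^{kh}=n^{\Omega(t/L^5)}$. □

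## C Proof of Theorem 3

**The statistic detects equality in Lemma 6.** The function $F_{EBP}$ is homogeneous of degree one. At $(C,D)=(2,1)$ its gradient is $(\ln2,-1)$, and its second derivative in the direction $(1,\ln2)$ is $2\xi$. With the counts (8), Taylor's theorem gives

$$F_{EBP}/N=2\ln2-1-\xi\delta^2(A-B^2)+O(\delta^3U'^3+s/N).$$

By the choice of $\delta$ and $N$, a match with $A=B^2$ outscores every match with $A-B^2\ge\eta$ by more than $2$.

For $F_{KULL}$, add an isolated vertex that makes $C^*=D^*\ge N^3$. The second term of $F_{KULL}$ is then $D-C+O(1/N)$, so the gap still exceeds $1$. In either case, solving Problem (1) finds a synchronized solution with $\psi=0$ whenever one exists.

**The general bound.** We use the following form of Marx's theorem [Cohen-Addad *et al.*, 2021, Theorem 2.7]. Under ETH there is an absolute $\alpha_0>0$ such that, for every fixed graph $\Gamma$ of treewidth $\omega\ge2$, binary constraint satisfaction on $\Gamma$ with domain size $a$ cannot be decided in time $O(a^{\alpha_0\omega/\log\omega})$.

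If the exponent in Theorem 3 is below $1$, the algorithm cannot read its input. We may therefore assume that it is at least $1$. For small $\alpha$, this also makes $kh$ large.

Let each of $\Gamma_1,\Gamma_2$ be a four-regular expander or a single vertex. Choose them with $\Theta(h)$ and $\Theta(k)$ vertices, so that $|V_{\Gamma_1}|+|E_{\Gamma_1}|\le h$ and $|V_{\Gamma_2}|\le k$. Their Cartesian product $\Gamma$ has bounded degree and a constant spectral gap, so its treewidth is $\Omega(kh)$.

Take an instance on $\Gamma$ with domain $\{0,\dots,a-1\}$, and put $b=a^2$. Assign a separate level to each vertex and each edge of $\Gamma_1$. Assign a coordinate $p$ to each vertex of $\Gamma_2$. Set unused digits and digit coordinates to zero, and add the following constraints.

- At every cell of a vertex level $i$, the coordinates are less than $a$ and satisfy the constraints on $\{i\}\times\Gamma_2$.
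- At every cell of an edge level $e=ii'$, coordinate $p$ has the form $x+ax'$, where $(x,x')$ is allowed on the edge from $(i,p)$ to $(i',p)$.

The constraint graph still has bounded degree, so the construction of Appendix B applies. Take

$$\psi=\sum_{e=ii'}(\bar y_e-\bar y_i-a\bar y_{i'})^2.$$

Base-$b$ expansions are unique. Hence a synchronized solution with $\psi=0$ exists exactly when the instance is satisfiable.

The graph $\mathbb G$ is built in time $a^{O(L^2)}$. The assumed algorithm would therefore decide the instance in time $a^{O(\alpha t/(L^3\log t))}$. Since $\Gamma$ has treewidth $\Omega(t/L^3)$, this is impossible for small $\alpha$.

**The bound $\alpha_wt$.** Under ETH, 3-coloring a bounded-degree graph on $\nu$ vertices requires time $2^{\Omega(\nu)}$, by sparsification [Impagliazzo *et al.*, 2001] and the standard linear-size reductions. Since $k=O(w)$, our scheme has height $h=\Omega_w(t)$, and its tree embeds in $\mathbb Q$ with congestion $O_w(1)$.

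Divide the $\nu$ vertices into $h$ nearly equal groups. Fix $b$ to be the least power of $3$ above $m$. For each group $j$, including $j=i$, a digit of level $i$ lists the colors at both ends of every edge between groups $i$ and $j$. Each list starts in a new coordinate, and levels $i$ and $j$ use the same order. Multiply all widths of the scheme by a common integer so that these lists fit. The new width is $k'=O(\nu/(h\log b))+O_{\mathbb Q}(1)$.

Now treat the entire contents of a node as one variable, with $b^{O(k')}$ values. Each cell checks that its lists give each vertex a single color and that all listed edges are properly colored. No circuits are needed, since every product of two coordinates held by a cell is additive.

The coordinate form of Lemma 5(c), with the recursion used for $\Pi_{ij}$, gives an additive function for each product of two digit coordinates that is correct on synchronized solutions. We may thus take $\psi$ to be the sum of squared differences between corresponding coordinates of the lists at levels $i$ and $j$, over all $i<j$. Lemma 6 holds with the same proof and with numbers of size $b^{O_{\mathbb Q}(k')}$.

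A synchronized solution with $\psi=0$ exists exactly when the graph is 3-colorable. Pad $\mathbb G$ to at least $b^{k'}$ vertices. Then the counts are $n^{O_{\mathbb Q}(1)}$ and $n=O_{\mathbb Q}(2^{O_w(\nu/t)})$. Time $O(n^{\alpha_wt})$ therefore contradicts ETH for small $\alpha_w$. □

## D Proofs of the Corollaries

*Corollary 1.* Let $\mathbb Q'$ be the union of the paths in Theorem 1. It is connected and has maximum degree $O(L^2)$. The construction of Appendix B works with $\mathbb Q'$ as the query. It gives $b^{kh}$ hull vertices in a network of size $b^{O(L^2)}$. By Section 3, the treedepth of $\mathbb Q'$ is $\Omega(kh/L^2)$. □

*Corollary 2.* In our networks, the type map is a homomorphism to $\mathbb Q$. If $\mathbb Q$ is a core, this map restricts to an isomorphism on every copy of $\mathbb Q$, so every copy is a match.

Let $\mathbb Q$ be a tree with $l$ leaves. Deleting the leaves lowers the treedepth by at most one. Apply the construction to the remaining tree. For each leaf, add one *anchor* of that type, with $A_v=B_v=0$, adjacent to all vertices of the neighboring type. In (8), replace $2/s$ by $1/s+1/l$ for anchors and by $1/s$ for other vertices. The formulas for the totals of a match are unchanged.

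For small $\delta$, a copy that misses an anchor has $(C,D)/N$ arbitrarily close to some $(x,1)$ with $1\le x\le2-1/l$. It scores below every match, for both statistics and for every $\ell_r$ with $r\in[3/2,3]$.

A copy that contains all anchors maps onto a connected subgraph of $\mathbb Q$ containing all leaves, and hence onto $\mathbb Q$. It has only $s$ vertices, so it is a match. □
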